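# A short proof that preference diversity lowers the price of item fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that protects its worst-off item may have to give users something other than their favorites. Greenwood, Chiniah and Garg studied this cost when each user receives one item, both sides are judged by minimum normalized utility, and item fairness is maximal. For two user types with opposite rankings, they proved that the cost falls as the types become more evenly represented. Their proof solves a linear program and follows the solution through its changes of support. *Can the theorem be proved without solving the program?* We give such a proof. Its central step is that pooling two populations preserves any item guarantee that both can meet. Together with a two-item exchange, this yields (a) the diversity theorem, with strict monotonicity whenever there are at least two items; and (b) their companion theorem on misestimated users, under the same hypotheses, with its lower bound holding for every optimal policy.

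## 1 Introduction

Recommendation platforms serve both *users*, who want relevant suggestions, and *items*, which need an audience. Greenwood, Chiniah and Garg [6] measure the conflict between the two by a *price of fairness*: the loss to the worst-off user when the platform must do as well as possible by the worst-off item. Their main theorem concerns two user types with opposite preferences, in proportions $\alpha$ and $1-\alpha$. It says that the price decreases as $\alpha$ approaches $1/2$ from either side.

This leaves a natural question: *what mechanism makes the price monotone?* The difficulty is that the best item guarantee itself depends on $\alpha$, as does the division of the items between the types. The proof in [6] uses two propositions and eleven lemmas. It identifies a unique sparse solution of a linear program and computes it in terms of a pivot item. It then controls the movement of the pivot, differentiates the item guarantee on each interval where the pivot is fixed, and joins the intervals by continuity. We replace this analysis as follows.

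**Pooling in place of computation.** A more balanced population is a mixture of a less balanced one and its mirror image. These two have the same item guarantee, and the mixture inherits it. Thus we never need the value of the guarantee or the location of a pivot.

**One formula for both types.** Under maximal item fairness, each type fills its items up to their quotas in order of preference. Its utility is therefore a visibly nondecreasing function of two numbers: the item guarantee and the relative size of the other type. This shows both that the majority is worst off and that balance helps it.

**Misestimation by the same argument.** The exchange behind this formula also proves the second theorem of [6]. There, each known type makes up more than a $1/n$ share of the users, where $n$ is the number of items, and the remaining users are estimated by the average of the two types.

Complete proofs are in Appendices A–C. They use no outside results.

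## 2 Formal model

We use the model of [6].

**Users, items, and policies.** There are finitely many users and $n\ge2$ items. (With one item, all prices below are zero.) Recommending item $j$ to user $i$ gives each of them utility $w_{ij}>0$. A policy $\rho$ assigns to each user a probability distribution $\rho_i$ on the items. We give user $i$ a mass $\mu_i>0$; equal masses recover the definitions of [6]. The normalized utilities are
$$
U_i(\rho)=\frac{\sum_j w_{ij}\rho_{ij}}{\max_j w_{ij}},\qquad
I_j(\rho)=\frac{\sum_i \mu_i w_{ij}\rho_{ij}}{\sum_i \mu_i w_{ij}}.
$$

**Fairness objectives.** Write $U_{\min}=\min_iU_i$, $I_{\min}=\min_jI_j$, and $I^*_{\min}=\max_\rho I_{\min}(\rho)$. We call $I^*_{\min}$ the *item guarantee*, and a policy that attains it *item-optimal*. For $\gamma\in[0,1]$, the platform solves
$$
U^*_{\min}(\gamma,w)=\max\{U_{\min}(\rho): I_{\min}(\rho)\ge\gamma I^*_{\min}\}. \tag{1}
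$$
These maxima exist by compactness. Giving everyone a favorite item shows that $U^*_{\min}(0,w)=1$.

**Prices of fairness and misestimation.** The price of fairness is the relative loss between $\gamma=0$ and $\gamma=1$:
$$
\pi^F_{U|I}(w)=1-U^*_{\min}(1,w).
$$
If $\hat\rho$ solves (1) for estimated utilities $\hat w$, its price of misestimation is
$$
\pi^M_U(\gamma,w,\hat w)=1-\frac{U_{\min}(\hat\rho,w)}{U^*_{\min}(\gamma,w)},
$$
where the numerator is evaluated with the true utilities $w$.

**Types.** Users with the same utility vector form a *type*. Replacing their distributions by the mass-weighted average changes no $I_j$ and does not lower $U_{\min}$. In computing optimal values, we may therefore treat each type as one user whose mass is its population share. We allow these shares to be real numbers, which includes all finite populations.

## 3 Theoretical framework

We need two facts, valid for every positive utility matrix. The first says that an item-optimal policy treats all items equally and respects comparative advantage.

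**Proposition 1.** *Let $\rho$ be item-optimal.*

*(a) For every item $j$, we have $I_j(\rho)=I^*_{\min}\ge 1/n$.*

*(b) If $\rho_{ik}>0$ and $w_{ij}/w_{i'j}>w_{ik}/w_{i'k}$, then $\rho_{i'j}=0$.*

The second compares different populations. Fix $w$, and write $I^*_{\min}(\mu)$ to show the dependence on the masses.

**Proposition 2 (pooling).** *For positive mass vectors $\mu,\nu$ and $0<t<1$,*
$$
I^*_{\min}\big(t\mu+(1-t)\nu\big)\ge\min\{I^*_{\min}(\mu),\,I^*_{\min}(\nu)\}.
$$

The reason is that the platform can keep serving the two parts of the population separately. Both propositions are proved in Appendix A.

## 4 Preference diversity and the price of fairness

Fix $v_1>\dots>v_n>0$. A share $\alpha\in(0,1)$ of the users has type 1 and values item $j$ at $v_j$. The rest have type 2 and value it at $v_{n+1-j}$. Let $x$ and $y$ be the distributions given to the two types, and let $\pi^F_{U|I}(\alpha)$ be the price of fairness.

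**Example 1.** Take $v=(3,2,1)$. Each of the following policies gives every item normalized utility $3/7$. The last column, valid for all policies, shows that both are item-optimal.

| $\alpha$ | $x$ | $y$ | $U_{\min}$ | Upper bound |
|---|---|---|---|---|
| $3/4$ | $(10/21,\,11/21,\,0)$ | $(0,\,1/7,\,6/7)$ | $52/63$ | $5I_1+6I_2+3I_3\le6$ |
| $1/2$ | $(4/7,\,3/7,\,0)$ | $(0,\,3/7,\,4/7)$ | $54/63$ | $2I_1+3I_2+2I_3\le3$ |

When type 1 becomes less numerous, each of its members must see item 1 more often for that item to reach the same guarantee. Since item 1 is their favorite, they gain. A higher guarantee would push in the same direction. $\square$

This mechanism works for all $v$.

**Theorem 1.** *For every $n\ge2$ and $v_1>\dots>v_n>0$, the price $\pi^F_{U|I}(\alpha)$ is strictly decreasing on $(0,1/2]$ and strictly increasing on $[1/2,1)$.*

*Proof sketch.* Let $\lambda$ be the item guarantee and $s=(1-\alpha)/\alpha$. By Proposition 1, type 1 fills items $1,2,\dots$ in turn, up to the quotas $\lambda(1+sv_{n+1-j}/v_j)$, until its probability runs out. Type 2 does the same in its own order, with $1/s$ in place of $s$. For $\alpha\ge1/2$, type 1 has the smaller quotas and so is worst off. As $\alpha$ falls toward $1/2$, the ratio $s$ rises, and by pooling $\lambda$ does not fall. The quotas therefore grow, which moves type 1 toward its favorites. Appendix B gives the details. $\square$

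## 5 Uncertainty and the price of misestimation

Now suppose that users known to have type 1 and users known to have type 2 each make up a share $\beta<1/2$ of the population. The remaining share $1-2\beta$ is new. (Section 5 of [6] prints this share as $1-\beta$; the proof there uses $1-2\beta$.) Each new user truly has one of the two types, in any proportions, but the platform estimates their utility for item $j$ as
$$
u_j=\frac{v_j+v_{n+1-j}}2 .
$$
Let $w$ and $\hat w$ be the true and estimated utility matrices.

**Theorem 2.** *In this setting, let $1/n<\beta<1/2$ and $v_1>\dots>v_n>0$.*

*(a) For $\gamma=0$, some solution of the estimated problem has $\pi^M_U(0,w,\hat w)\le1/2$.*

*(b) For $\gamma=1$, every solution of the estimated problem gives each new user probability zero of seeing their favorite item, and has*
$$
\pi^M_U(1,w,\hat w)\ge1-\frac{nv_2}{v_1}.
$$
*In particular, for any $\epsilon>0$, the price exceeds $1-\epsilon$ whenever $v_1>nv_2/\epsilon$.*

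*Proof sketch.* For (a), split each new user between a best estimated item and its mirror image. For (b), the known type 1 users are too numerous to receive only item 1, since all items must fare equally. They have a comparative advantage over new users on that item, so Proposition 1(b) withholds it from new users. The same holds for item $n$. Appendix C gives the details. $\square$

## 6 Related work

The closest work is that of Greenwood, Chiniah and Garg [6], to whom the model and both theorems are due. Several of our steps also come from their proofs. They average within types, prove Proposition 1(a), and use exchanges to find the threshold structure of optimal policies. Our Lemma 1 puts that structure in cumulative form. The policy in Theorem 2(a) and the final comparison of $v_2/v_1$ with $1/n$ in Theorem 2(b) are theirs too. Our contribution is to compare populations by pooling and to remove the need for basic feasible solutions, uniqueness, pivots and derivatives. We know of no other proof of either theorem.

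The tools themselves are classical. If items are viewed as agents and users as divisible goods, maximal item fairness is the egalitarian rule of Pazner and Schmeidler [8], studied for additive utilities by Bogomolnaia et al. [2]. Proposition 1(b) is the two-agent case of the fact that efficient allocations admit no improving trading cycle; see Sandomirskiy and Segal-Halevi [9]. Ordering by utility ratios also underlies the Adjusted Winner procedure of Brams and Taylor [4]. Proposition 2 is an application of the mediant inequality, and reflects the standard quasiconcavity of a minimum of linear-fractional functions [3].

Finally, other work examines the cost of fairness in different formulations. Bertsimas et al. [1] bound it for general allocation problems, and Chen et al. [5] study the revenue cost of user and item constraints. Among the follow-ups to [6], Honig et al. [7] give a reproducibility study. Seputis et al. [10] find experimentally that the cost to users grows when each receives several items. Our concern is instead the proof in the original model.

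## 7 Discussion

Balance helps the majority in two ways. It weakly raises the item guarantee, and it raises the probability that each majority user must contribute to meet a given guarantee. Both changes send more of that user's probability to the top of their ranking.

**Limitations.** Propositions 1 and 2 allow any number of types, but the theorems, like those of [6], concern opposite rankings and one recommendation per user. Theorem 1 and Theorem 2(b) use $\gamma=1$ through Proposition 1. We make no claim about intermediate values of $\gamma$.

## A Proofs for Section 3

*Proof of Proposition 1.* (a) The uniform policy gives every item $1/n$, so $I^*_{\min}\ge1/n$. Suppose that $I_j(\rho)>I^*_{\min}$. Choose a user with $\rho_{ij}>0$, and spread a small part of this probability over all the other items. Every item then has utility above $I^*_{\min}$, a contradiction.

(b) Suppose that $\rho_{i'j}>0$ as well. For small $\delta>0$, let user $i$ move probability $\delta/(\mu_iw_{ik})$ from $k$ to $j$, and let user $i'$ move probability $\delta/(\mu_{i'}w_{i'k})$ from $j$ to $k$. The numerator of $I_j$ grows by
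$$
\delta\left(\frac{w_{ij}}{w_{ik}}-\frac{w_{i'j}}{w_{i'k}}\right)>0,
$$
while all other item utilities, including $I_k$, stay the same. The new policy is item-optimal and violates (a). $\square$

*Proof of Proposition 2.* Let $\rho$ and $\sigma$ be item-optimal for $\mu$ and $\nu$, and let $\lambda$ be the smaller of their guarantees. In the pooled population, give user $i$ the distribution
$$
\frac{t\mu_i\rho_i+(1-t)\nu_i\sigma_i}{t\mu_i+(1-t)\nu_i}.
$$
The numerator of $I_j$ is then
$$
t\sum_i\mu_iw_{ij}\rho_{ij}+(1-t)\sum_i\nu_iw_{ij}\sigma_{ij}
\ \ge\ \lambda\sum_i\big(t\mu_i+(1-t)\nu_i\big)w_{ij}.
$$
The last sum is its denominator, so $I_j\ge\lambda$ for all $j$. $\square$

## B Proof of Theorem 1

### B.1 Main proof

Let $\lambda=\lambda(\alpha)$ be the item guarantee, and put
$$
s=\frac{1-\alpha}{\alpha},\qquad r_j=\frac{v_{n+1-j}}{v_j},\qquad v_{n+1}=0.
$$
The ratios $r_j$ are strictly increasing, and
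$$
I_j=\frac{x_j+sr_jy_j}{1+sr_j}. \tag{2}
$$
Reversing the items and swapping the types replaces $\alpha$ by $1-\alpha$. Hence both $\lambda(\alpha)$ and $\pi^F_{U|I}(\alpha)$ are symmetric about $1/2$, and it suffices to treat $\alpha\ge1/2$.

**Lemma 1.** *For any $\alpha\in(0,1)$, every item-optimal policy $(x,y)$ satisfies*
$$
\sum_{j\le k}x_j=\min\Big\{1,\ \lambda\sum_{j\le k}(1+sr_j)\Big\}\qquad(1\le k\le n). \tag{3}
$$
*It gives types 1 and 2 the normalized utilities $\Phi(\lambda,s)$ and $\Phi(\lambda,1/s)$, where*
$$
\Phi(\lambda,s)=\sum_{k=1}^n\frac{v_k-v_{k+1}}{v_1}\,\min\Big\{1,\ \lambda\sum_{j\le k}(1+sr_j)\Big\}.
$$

The function $\Phi$ is nondecreasing in each argument. For $\alpha\ge1/2$ we have $s\le1/s$, so
$$
\pi^F_{U|I}(\alpha)=1-\Phi(\lambda,s).
$$

Now let $1/2\le\alpha<\alpha'<1$, and use primes for quantities at $\alpha'$. Then $s>s'$. Since $1-\alpha'<\alpha<\alpha'$, the population $(\alpha,1-\alpha)$ is a mixture of $(\alpha',1-\alpha')$ and its mirror image. Proposition 2 gives
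$$
\lambda\ge\min\{\lambda(\alpha'),\lambda(1-\alpha')\}=\lambda'.
$$
Therefore $\Phi(\lambda,s)\ge\Phi(\lambda',s')$ term by term, which proves monotonicity.

For strictness, take an item-optimal policy $(x',y')$ at $\alpha'$. If $x'_1=1$, then $x'_n=0$. Since $s'<1$ and $r_n=1/r_1$, equation (2) would give
$$
I_1\ge\frac1{1+s'r_1}>\frac1{1+r_1/s'}\ge I_n,
$$
contrary to Proposition 1(a). So $x'_1<1$, and (3) gives $\lambda'(1+s'r_1)<1$. Also $\lambda'(1+s'r_1)<\lambda(1+sr_1)$. The $k=1$ term of $\Phi$ is thus strictly smaller at $(\lambda',s')$ than at $(\lambda,s)$, and $\pi^F_{U|I}(\alpha)<\pi^F_{U|I}(\alpha')$. $\square$

### B.2 Proof of the supporting lemma

By (2) and Proposition 1(a), we have $x_j\le\lambda(1+sr_j)$, with equality when $y_j=0$. This gives "$\le$" in (3), and hence equality if the left side is $1$. If the left side is less than $1$, then $x_\ell>0$ for some $\ell>k$. For each $j\le k$ we have $1/r_j>1/r_\ell$, so Proposition 1(b) gives $y_j=0$. Thus $x_j=\lambda(1+sr_j)$ for all $j\le k$, and (3) holds again.

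Summation by parts now gives
$$
U_1=\frac1{v_1}\sum_jv_jx_j=\sum_{k=1}^n\frac{v_k-v_{k+1}}{v_1}\sum_{j\le k}x_j=\Phi(\lambda,s).
$$
Reversing the items and swapping the types preserves $\lambda$ and inverts $s$, so $U_2=\Phi(\lambda,1/s)$. $\square$

## C Proof of Theorem 2

**Without item fairness.** Give known users their favorites. Choose $j$ maximizing $u_j$, and give each new user items $j$ and $n+1-j$ with equal probability (the two may coincide). Every estimated normalized utility is $1$, so this policy solves the estimated problem. A new user of either type has true normalized utility $u_j/v_1\ge u_1/v_1>1/2$. This proves (a).

**With item fairness.** Take any solution of the estimated problem for $\gamma=1$. Let $x$, $y$ and $z$ be its average distributions over the known type 1 users, the known type 2 users and the new users. These form an item-optimal policy for $\hat w$ with masses $(\beta,\beta,1-2\beta)$. Call its item guarantee $\hat\lambda$.

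The denominator of $I_j$ is now $u_j$, so
$$
\hat\lambda=I_j=\beta\,\frac{v_j}{u_j}\,x_j+\beta\,\frac{v_{n+1-j}}{u_j}\,y_j+(1-2\beta)z_j\qquad\text{for all }j.
$$
The ratio $v_j/u_j=2/(1+r_j)$ is strictly decreasing in $j$, with largest value $M=v_1/u_1>1$. The ratios $v_{n+1-j}/u_j$ are the same numbers in reverse order. Summing over $j$ therefore gives $n\hat\lambda\le M$, while the equation for $j=1$ gives $\beta Mx_1\le\hat\lambda$. Hence
$$
x_1\le\frac1{n\beta}<1.
$$
So $x_k>0$ for some $k>1$. Since $v_1/u_1>v_k/u_k$, Proposition 1(b) gives $z_1=0$. The mirror argument gives $z_n=0$. As $z$ is an average, no new user ever sees item $1$ or item $n$, and each has true normalized utility at most $v_2/v_1$.

The true population has the form of Section 4 for some $\alpha\in(0,1)$. Let $\lambda\le1$ be its item guarantee. The weights in $\Phi$ sum to $1$ and each minimum is at least $\lambda$, so Lemma 1 and Proposition 1(a) give $U^*_{\min}(1,w)\ge\lambda\ge1/n$. Consequently
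$$
\pi^M_U(1,w,\hat w)\ge1-\frac{v_2/v_1}{1/n}=1-\frac{nv_2}{v_1}.\qquad\square
$$
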